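# Lower Bounds and an Arithmetic Dichotomy for Learning Cascaded Influence from Exact Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ma and Tang learn influential paths in a network whose edge weights are exponentially decaying counts of past events. Their regret bound grows as the square root of the size of a path cover. We ask whether such weights really force this factor. We assume that events are fixed in advance and fall on integer time stamps, and that weights are read exactly and lie in a known, sufficiently wide range. The answer then depends on whether the decay factor $\rho$ is algebraic. Take $K$ stages of $n$ parallel edges with the authors' additive gains, and let a probe show the last $h$ weights of an edge. For algebraic $\rho$ and $T\ge2n$ rounds, the minimax regret is $K(\sqrt{nT/h}+\sqrt{T\ln n}+n\ln(T/n))$, up to constants depending on $\rho$ and the range. For transcendental $\rho$, the first term disappears. For the multiplicative cascaded influence itself, with $h=1$, regret $\mathrm{poly}(|E|)\sqrt T$ is achievable on all networks if and only if $\rho$ is transcendental. The upper bounds make no claim about running time.**

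## I. Introduction

One user of a social network can influence a distant user through chains of intermediaries. Zhang, Ma and Tang [1] study how to find the strongest chains when only a few can be monitored at each time. They define the weight of an edge as an exponentially decaying count of past interactions, and the influence of a path as the product of its weights. They then take logarithms to obtain additive gains. With one monitored path per round, they bound the regret of their algorithm E-EXP3 by

$$O\big(K\sqrt{T|\mathcal C|\ln N}\big), \tag{1}$$

where there are $N$ paths of length at most $K$, and $\mathcal C$ is a set of paths covering the edge set $E$.

For unrestricted additive gains, the worst-case optimal rate is $\sqrt{K|E|T}$ [3], which is at most $K\sqrt{|\mathcal C|T}$. Decaying counts are far from unrestricted, however, because each weight carries a trace of all earlier events. In this paper we determine how far (1) can be improved for these weights on layered networks. We also determine when a bound of this kind can hold for the product that the logarithm replaced.

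**Challenges and the Solution.** Standard lower bounds draw fresh independent gains in every round. Drawing independent events instead causes two problems. First, an event affects future weights, so the learner can predict gains and profit from them. Second, a weight records past events, so one probe may be worth many samples.

We solve the first problem by steering the events so that every gain has the same conditional mean. We solve the second by hiding the advantage of the best path in short pulses, after which the weight returns exactly to its unperturbed value. Such pulses exist precisely when the decay factor is a root of an integer polynomial. An algorithm that uses past weights shows that the resulting bound for additive gains is tight.

**Contribution.** Events are fixed in advance and occur at integer times. Weights are read exactly and lie in a known range $[1,W]$, and a probe shows the last $h$ weights of each probed edge. The setting of [1] has $h=1$. Our lower bounds concern one monitored path and need $W\ge W_0(\rho)$. Their constants depend on $W$ and the decay factor $\rho$.

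- For additive gains on $K$ stages of $n\ge2$ parallel edges, where $|\mathcal C|=n$, and for $T\ge2n$, the minimax regret has order
$$K\Big(\sqrt{T\ln n}+n\ln\frac Tn+\mathbf 1\{\rho\text{ is algebraic}\}\sqrt{\frac{nT}h}\Big). \tag{2}$$
Thus, at $h=1$, the factor $\sqrt{|\mathcal C|}$ in (1) is necessary exactly when $\rho$ is algebraic.
- For cascaded influence on the same networks, with $\rho$ algebraic, $h=1$, $K$ even, $n$ large and $T\ge N$, the regret is at least $c^K\sqrt{NT}$. For fixed $K$, this matches the cost of treating all paths as unrelated arms.
- For transcendental $\rho$, cascaded influence can be learned on every network with regret $O(\sqrt{T\ln N}+|E|\ln N\ln(2T))$. The algorithm extends to several monitored paths, but it enumerates all actions.

**Organization.** Section II defines the model. Section III proves the lower bounds, and Section IV gives the algorithm. Section V discusses earlier work, and Section VI concludes. The Appendix contains the remaining proofs.

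## II. Problem Formulation

### A. Cascaded Influence

**Definition 1. *Decaying Influence Network.*** A network is a directed acyclic graph with a source and a target, in which every edge lies on a source–target path. Fix $\delta>0$ and put $\rho=\exp(-1/\delta)$. If $x_{e,t}\in\{0,1,2,\dots\}$ events occur on edge $e$ at time $t$, its weight is

$$w_{e,t}=\sum_{s=1}^t x_{e,s}\rho^{t-s}=\rho w_{e,t-1}+x_{e,t},\qquad w_{e,0}=0.$$

The events are *admissible* if $1\le w_{e,t}\le W$ for all $e$ and all $1\le t\le T$.

This is the kernel of [1] with event times restricted to the time stamps. We normalize by the known range $[1,W]$, whereas [1] uses the extreme values in the data.

**Definition 2. *Path Gains.*** The *additive gain* and the *cascaded influence* of a path $i$ at time $t$ are, respectively,

$$\sum_{e\in i}\frac{\ln w_{e,t}}{\ln W}\qquad\text{and}\qquad\prod_{e\in i}\frac{w_{e,t}}W .$$

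**Definition 3. *Layered Network.*** The network $\mathcal L(n,K)$ has $K$ stages in series, each consisting of $n\ge2$ parallel edges. It has $N=n^K$ paths, and its smallest path cover has size $n$.

Parallel edges are only a convenience. One can subdivide every edge and give both halves the same events. This doubles the additive gain and squares the cascaded influence, and our constructions cover that case too.

### B. Partial Monitoring Setting

The learner knows the network, $\rho$, $W$ and $T$. Admissible events are fixed before play begins. At time $t$ the learner chooses a path and earns its gain. With *depth* $h\in\{1,2,\dots,\infty\}$, it then sees $w_{e,s}$ for every edge $e$ of that path and all $s$ with $t-h<s\le t$. A depth above one describes a monitor that can read a log of recent weights.

The regret is the total gain of the best fixed path minus the learner's expected total gain.

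**Problem 1.** Determine the smallest worst-case regret of a randomized learner. We write $R^+$ for this value under additive gains and $R^\times$ for its value under cascaded influence.

**Lemma 1.** *If $\rho$ is transcendental, every depth is equivalent to $h=\infty$.*

*Proof.* If two different event sequences gave the same $w_{e,t}$, their difference would give a nonzero integer polynomial vanishing at $\rho$. Hence $w_{e,t}$ determines all earlier weights of $e$. □

Both cases arise from ordinary parameter choices. A rational time constant $\delta$ makes $\rho$ transcendental, by the Hermite–Lindemann theorem. A rational half-life $\delta\ln2$ makes $\rho$ algebraic.

## III. The Proposed Lower Bounds

### A. Hiding Strategy

**Invisible Pulses.** Suppose that $\rho$ is a root of the irreducible integer polynomial $f(z)=f_0z^d+\dots+f_d$. Since $\rho\ne1$, we have $f(1)\ne0$, and we choose the sign so that $f(1)>0$. Adding $f_0,\dots,f_d$ events at consecutive times changes the weights by

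$$\Delta_j=\rho\Delta_{j-1}+f_j\quad(0\le j\le d),\qquad\Delta_{-1}=0.$$

These numbers satisfy

$$|\Delta_0|\ge1,\qquad\Delta_d=f(\rho)=0,\qquad\Sigma:=\sum_j\Delta_j=\frac{f(1)}{1-\rho}>0. \tag{3}$$

The pulse therefore raises the total weight and leaves no trace afterwards. For example, if $\rho^2+\rho=1$, the event changes $(+1,+1,-1)$ produce the pulse $(1,1+\rho,0)$.

Put $H=\lceil\max_j|\Delta_j|\rceil$ if $\rho$ is algebraic, and $H=1$ otherwise. Let $A=2H+1$. Fix $M\ge1$ with $\rho(M+A)\le M$. In the algebraic case we also require

$$\frac AM\sum_j|\Delta_j|\le\frac\Sigma2, \tag{4}$$

which implies $A/M\le1/2$. Set $W_0(\rho)=M+A$, and assume throughout this section that $W\ge W_0(\rho)$.

**Steering.** Let $\phi(w)$ be one of $\ln w/\ln W$, $w/W$ and $(w/W)^2$. Each maps $[1,W]$ increasingly into $[0,1]$ and satisfies

$$|\phi'(w)/\phi'(M)-1|\le A/M\qquad(M\le w\le M+A). \tag{5}$$

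A *successor* of $v\in[0,M+A]$ is a point of $(\rho v+\mathbb Z)\cap[M,M+A)$. There are $A$ successors, one in each interval $[M+j,M+j+1)$. Since $\rho v\le M$, each is reached with a nonnegative number of events. Every sequence of successors starting from $0$ is therefore admissible.

**Lemma 2.** *There are $\mu,\kappa>0$ with the following property. For every $v\in[0,M+A]$ and $y\in[0,1]$, some distribution on the successors of $v$ gives each of them probability at least $\kappa/A$ and has $\mathbb E\phi=\mu+\kappa(y-\frac12)$.*

*Proof.* Define $\mu,\kappa$ by $\mu-2\kappa=\phi(M+1)$ and $\mu+2\kappa=\phi(M+2)$, so that $\kappa\le1/4$. Mixtures of the lowest and highest successors attain every mean in $[\mu-2\kappa,\mu+2\kappa]$.

Choose a uniform successor with probability $\kappa$, and otherwise use such a mixture. The mean required of the mixture is within $\kappa/(1-\kappa)\le4\kappa/3$ of the target. The target is within $\kappa/2$ of $\mu$, so the required mean is attainable. □

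**Planting a Path.** Let $\rho$ be algebraic. Under the reference law $\mathbb P_0$, the edges of $\mathcal L(n,K)$ are independent Markov chains with the transitions of Lemma 2 for $y=\frac12$.

Divide time into $\lfloor T/\ell\rfloor$ *windows* of length $\ell=d+1$, followed by a remainder. The weights of edge $e$ in window $b$ form the *piece* $(e,b)$. Given the weight just before the window, let $\omega^-$ be the trajectory that always takes the middle successor, and put $\omega^+=\omega^-+\Delta$.

By the choice of $H$, the trajectory $\omega^+$ is also a sequence of successors. By (3), the two trajectories are distinct and end at the same weight. Their conditional probabilities $Q^\pm$ are at least $p_0=(\kappa/A)^\ell$. Define

$$\chi_{e,b}=p_0\left(\frac{\mathbf 1\{\text{piece }(e,b)=\omega^+\}}{Q^+}-\frac{\mathbf 1\{\text{piece }(e,b)=\omega^-\}}{Q^-}\right).$$

Let $\mathcal B$ consist of all weights at multiples of $\ell$ and all weights in the remainder. Under $\mathbb P_0$, the pieces are independent given $\mathcal B$. Because $\omega^+$ and $\omega^-$ share their endpoint,

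$$|\chi_{e,b}|\le1,\qquad\mathbb E_0[\chi_{e,b}\mid\mathcal B]=0. \tag{6}$$

For a path $i$ and $0<\varepsilon\le\frac12$, define $\mathbb P_i$ by

$$\frac{d\mathbb P_i}{d\mathbb P_0}=\prod_b\Big(1+\varepsilon\prod_{e\in i}\chi_{e,b}\Big). \tag{7}$$

By (6), this is a probability law, and $\mathcal B$ has the same distribution under $\mathbb P_i$ and $\mathbb P_0$.

### B. Theoretical Analysis on Lower Bounds

**Lemma 3.** *Let $\rho$ be algebraic, and let $K$ be even or equal to $1$. Give path $i$ of $\mathcal L(n,K)$ the gain $\prod_{e\in i}\phi(w_{e,t})$. There are $c,C>0$, depending only on $\rho$ and $W$, such that for $n\ge Ch$ and $T\ge C$ every learner has worst-case regret at least*

$$c^K\min\Big\{T,\sqrt{T(n/h)^K}\Big\}.$$

*Proof.* We draw $i$ uniformly and then draw the weights from $\mathbb P_i$. It suffices to bound the average regret of a deterministic learner.

*Gain of the planted path.* Let $t$ occupy position $j\in\{0,\dots,d\}$ in window $b$. By (6), (7) and the independence of the edges under $\mathbb P_0$, the expected gain of $i$ at time $t$ under $\mathbb P_i$ is $\mu^K+\varepsilon\gamma_t^K$, where

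$$\gamma_t=\mathbb E_0[\chi_{e,b}\,\phi(w_{e,t})]=p_0\,\mathbb E_0\big[\phi(\omega_j^-+\Delta_j)-\phi(\omega_j^-)\big].$$

In the remainder, the expected gain is $\mu^K$.

By (5), $\gamma_t=p_0\phi'(M)\Delta_j(1+\iota_t)$ with $|\iota_t|\le A/M$. Put

$$\gamma=\min\Big\{1,\ \tfrac12p_0\phi'(M)\min(1,\Sigma)\Big\}.$$

By (3) and (4), in each window $\sum_t\gamma_t\ge\gamma$, and the first time has $|\gamma_t|\ge\gamma$. The first fact handles $K=1$ and the second handles even $K$, giving $\sum_t\gamma_t^K\ge\gamma^K$ in both cases. For $T\ge\ell$, the planted path thus has expected total gain at least

$$T\mu^K+\varepsilon\Gamma T,\qquad\Gamma=\gamma^K/(2\ell). \tag{8}$$

*Information available.* Consider an observer who is given $\mathcal B$ and then watches the learner. Whenever a probe shows any weight in a piece, the observer opens the whole piece. Pieces are opened one at a time, and the record so far determines which is opened next. The learner's own information is unchanged.

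Let $S_i$ count the windows in which all $K$ pieces of $i$ are eventually opened. By (6) and (7), a newly opened piece has the same conditional law under $\mathbb P_0$ and $\mathbb P_i$, unless it is the last unopened piece of $i$ in its window. In that case the conditional likelihood ratio is $1+u$, where $|u|\le\varepsilon$ and $u$ has conditional mean zero under $\mathbb P_0$.

For $|u|\le\frac12$, we have $-\ln(1+u)\le-u+u^2$ and $(1+u)\ln(1+u)\le u+u^2$. The chain rule for the laws $\tilde{\mathbb P}_0,\tilde{\mathbb P}_i$ of the observer's record gives

$$\mathrm{KL}(\tilde{\mathbb P}_0\|\tilde{\mathbb P}_i)\le\varepsilon^2\mathbb E_0S_i,\qquad\mathrm{KL}(\tilde{\mathbb P}_i\|\tilde{\mathbb P}_0)\le\varepsilon^2\mathbb E_iS_i. \tag{9}$$

A window is visible from at most $\ell+h-1\le\ell h$ rounds. At most $\ell h$ of its pieces are therefore opened in each stage. With $\theta=(\ell h/n)^K$, every run satisfies $N^{-1}\sum_iS_i\le\theta T$. Pinsker's inequality, the first bound in (9) and Jensen's inequality yield

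$$\frac1N\sum_i\mathbb E_iS_i\le T\big(\theta+\varepsilon\sqrt{\theta T}\big). \tag{10}$$

*Gain of the learner.* Let $Z$ be the learner's total gain minus $T\mu^K$. It is a function of the observer's record. Under $\mathbb P_0$, every path has conditional mean gain $\mu^K$ given all past weights. Hoeffding's lemma therefore gives $\mathbb E_0\exp(\lambda Z)\le\exp(\lambda^2T/8)$.

By the variational formula for relative entropy and the second bound in (9),

$$\lambda\,\mathbb E_iZ\le\varepsilon^2\mathbb E_iS_i+\lambda^2T/8\qquad(\lambda>0).$$

Optimizing $\lambda$ gives $\mathbb E_iZ\le\varepsilon\sqrt{T\,\mathbb E_iS_i/2}$. With (8) and (10), the average regret is at least

$$\varepsilon T\Big(\Gamma-\sqrt{(\theta+\varepsilon\sqrt{\theta T})/2}\Big).$$

Take $C=16\ell^3/\gamma^2$, so that $n\ge Ch$ implies $\theta\le\Gamma^2/4$. Take $\varepsilon=\min\{\frac12,\Gamma^2/(4\sqrt{\theta T})\}$. The average regret is then at least

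$$\frac{\varepsilon T\Gamma}2\ge\frac{\Gamma^3}8\min\{T,\sqrt{T/\theta}\}.$$

Substituting $\Gamma$ and $\theta$ proves the lemma. □

Two more terms are needed, and they hold for every decay factor and depth. Their proof is in the Appendix.

**Lemma 4.** *On $\mathcal L(n,1)$, for every $\rho$, every $h$ and all $T\ge2n$, we have $R^+\ge c(\sqrt{T\ln n}+n\ln(T/n))$, where $c=c(\rho,W)>0$.*

**Theorem 1.** *Let $W\ge W_0(\rho)$ and $T\ge2n$. On $\mathcal L(n,K)$, the regret $R^+$ is at least a positive constant $c(\rho,W)$ times (2).*

*Proof.* First let $K=1$. Lemma 4 gives the first two terms. For algebraic $\rho$ and $n\ge Ch$, Lemma 3 with $\phi(w)=\ln w/\ln W$ gives the third. If $n<Ch$, the third term is at most $\sqrt{CT}$ and is absorbed by the first.

The one-stage game has finitely many admissible sequences and finitely many deterministic strategies. By the minimax theorem, some distribution over sequences forces its minimax regret on every learner. Use independent copies of this distribution on the $K$ stages. Additive regret is the sum of the stage regrets. The bound applies to each stage, because a one-stage learner can simulate the other stages privately. □

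**Theorem 2.** *Let $\rho$ be algebraic and $W\ge W_0(\rho)$. There are $c,C>0$, depending only on $\rho$ and $W$, such that on $\mathcal L(n,K)$ with $K$ even, $n\ge Ch$ and $T\ge C$,*

$$R^\times\ge c^K\min\Big\{T,\sqrt{NT/h^K}\Big\}.$$

*Proof.* Apply Lemma 3 with $\phi(w)=w/W$. □

## IV. The Proposed Algorithm

### A. Exploration-Exploitation Strategy

We now allow any finite set $\mathcal A$ of actions. An action $a$ probes a set of edges, and its gain $y_t(a)\in[0,1]$ is a known function of their current weights. Time is cut into blocks of $B=J+1$ rounds, where $J\ge1$ and $h\ge2B$. Let $Y_b(a)$ be the total gain of $a$ in block $b$, with $Y_0=0$.

The algorithm keeps a vector $X\in\mathbb R^{\mathcal A}$. It uses a convex $C^2$ potential $\Phi$ whose gradient $q(X)$ is a probability vector, together with positive rates $\eta_a(X)$. There are two kinds of block.

**Surveys.** A *survey at $X$* is a random list of $J$ actions, each with marginal law $q(X)$, together with a random set $O\subseteq\mathcal A$. Every edge of every action in $O$ must belong to some listed action. We write $r_a(X)=\Pr(a\in O)$ and require $r_a>0$. Playing the list in block $b$ reveals $Y_{b-1}(a)$ for all $a\in O$.

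**Duels.** Survey information is late and noisy, and its cost is quadratic in the differences between block gains. A duel earns back a quadratic term by leaning towards whichever of two actions has done better in the current block.

**Algorithm 1: SURVEY-DUEL**

```
X ← 0
for each complete block b = 1, 2, ...
    evaluate q, η, r at X; draw a' ~ q; toss a fair coin
    if heads (survey):
        draw a survey (list, O) independently of a'
        play a', then the list
        for a in O:
            X_a ← X_a + 2 (Y_{b-1}(a) − Y_{b-1}(a')) / r_a
    else (duel):
        draw a ~ q independently; λ ← 1024 η_a / r_a; σ ← 0
        for each round t of the block:
            P ← 1/2 + λσ
            with probability P: play a;  σ ← σ + y_t(a) / P
            otherwise:          play a'; σ ← σ − y_t(a') / (1 − P)
play arbitrarily in any remaining rounds
```

### B. Theoretical Analysis on Regret Bound

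We need three conditions at every $X$.

- **(C1)** For all $v$, we have $v^\top\nabla^2\Phi(X)v\le\|v\|_X^2:=\sum_a\eta_aq_av_a^2$.
- **(C2)** For all $a$, we have $\eta_a/r_a\le2^{-14}/B$.
- **(C3)** Suppose that $v$ is supported on a possible set $O$ and $|v_a|\le2B/r_a(X)$. Then each of $q_a,\eta_a,r_a$ varies by a factor of at most $2$ between any two points of the segment $[X,X+v]$.

**Lemma 5.** *Under (C1)–(C3), the regret of Algorithm 1 is at most $2B+\Pi+256\,T\,\Xi$, where*

$$\Pi=\sup_{G\in[0,T]^{\mathcal A}}\big(\max_aG_a-\Phi(G)+\Phi(0)\big),\qquad\Xi=\sup_X\sum_a\frac{q_a\eta_a}{r_a}.$$

*Proof.* Let $X_b$ be the state at the start of block $b$. Put $q^b=q(X_b)$, $v_b=X_{b+1}-X_b$ and $\|\cdot\|_b=\|\cdot\|_{X_b}$. Define

$$V_b=\sum_{a,a'}\frac{\eta_aq_aq_{a'}}{r_a}(X_b)\,\big(Y_b(a)-Y_b(a')\big)^2.$$

In a duel, (C2) gives $\lambda\le1/(16B)$. By induction, each step changes $\sigma$ by at most $4$ and $P$ stays in $[\frac14,\frac34]$. Put $z_t=y_t(a)-y_t(a')$. Given $a,a'$, the mean of $\sigma$ before round $t$ is the sum of the earlier $z_s$ in the block. The duel therefore has expected gain

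$$\frac{Y_b(a)+Y_b(a')}2+\lambda\sum_{s<t}z_sz_t\ \ge\ \frac{Y_b(a)+Y_b(a')}2+\frac\lambda2\Big(\big(Y_b(a)-Y_b(a')\big)^2-B\Big).$$

A survey has expected gain $\langle q^b,Y_b\rangle$. Given the past, block $b$ thus has expected gain at least

$$\langle q^b,Y_b\rangle+256V_b-256B\,\Xi. \tag{11}$$

Next we bound the growth of the potential. We have $v_1=0$. For $b\ge2$, conditioning on the past gives

$$\mathbb E[v_b\mid\text{past}]=Y_{b-1}-\langle q^b,Y_{b-1}\rangle\mathbf 1,\qquad\mathbb E\big[\|v_b\|_b^2\mid\text{past}\big]\le32V_{b-1}. \tag{12}$$

Indeed, the second moment is twice the expression for $V_{b-1}$ with its coefficients evaluated at $X_b$. Moving them to $X_{b-1}$ costs a factor of $2^4$, by (C3).

Convexity gives $\Phi(X_{b+1})-\Phi(X_b)\le\langle q^{b+1},v_b\rangle$. Integrating the Hessian along the two latest segments, and using (C1), (C3) and Cauchy–Schwarz, gives

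$$\langle q^{b+1}-q^b,v_b\rangle\le4\|v_b\|_b^2,\qquad\langle q^b-q^{b-1},v_b\rangle\le2\|v_b\|_b^2+2\|v_{b-1}\|_{b-1}^2.$$

Let $F=\lfloor T/B\rfloor$. We may assume $F\ge2$, since otherwise $T<2B$. Summing gives

$$\Phi(X_{F+1})-\Phi(0)\le\sum_{b=2}^F\Big(\langle q^{b-1},v_b\rangle+8\|v_b\|_b^2\Big).$$

Take expectations, apply Jensen's inequality on the left, and use (12). The multiples of $\mathbf 1$ cancel, because $\Phi(X+s\mathbf 1)=\Phi(X)+s$. For $G=\sum_{b<F}Y_b$ we obtain

$$\Phi(G)-\Phi(0)\le\sum_{b<F}\mathbb E\big[\langle q^b,Y_b\rangle+256V_b\big].$$

By (11), the learner's expected gain is at least $\Phi(G)-\Phi(0)-256T\Xi$. The best action gains at most $\max_aG_a+2B$. □

The Appendix constructs two potentials with the following properties. Put $\zeta=2^{23}$.

**Lemma 6.** *Consider $n\ge2$ actions and $T\ge2n$. For any $\alpha\ge\zeta J$ and $\beta>0$, conditions (C1)–(C3) can be met with*

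$$\Pi\le n+\alpha\ln n+4\beta\sqrt n+\zeta n\ln(T/n),\qquad\Xi\le\frac1\alpha+\frac{\sqrt n}{\beta J}.$$

**Lemma 7.** *Consider any action set on $m$ edges. Put $L=\max(1,\ln|\mathcal A|)$, $\Lambda=\ln(3+T/(mL))$ and $J=\lceil m\Lambda\rceil$. For any $\alpha\ge\zeta J$, conditions (C1)–(C3) can be met with $\Pi\le4L\alpha$ and $\Xi=168/\alpha$.*

**Theorem 3.** *On $\mathcal L(n,K)$ with $T\ge2n$, the regret $R^+$ is at most a universal constant times (2).*

*Proof.* Run a separate learner on each stage, which reduces the claim to $K=1$. For transcendental $\rho$, Lemma 1 lets us take $h=\infty$.

If $h<4$, use the INF algorithm [2]. It has expected regret $O(\sqrt{nT})$ for any fixed sequence of gains in $[0,1]^n$.

If $h\ge4$, apply Lemmas 5 and 6 with

$$J=\min\{\lfloor h/2\rfloor-1,\ \lceil n/\ln n\rceil\},\qquad\alpha=\zeta J+\sqrt{T/\ln n},\qquad\beta=\sqrt{T/J}.$$

Since $J\ln n=O(n)$, the regret is $O(\sqrt{T\ln n}+n\ln(T/n)+\sqrt{nT/J})$. The last term is $O(\sqrt{nT/h}+\sqrt{T\ln n})$. □

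**Theorem 4.** *On any network with $m$ edges, let the actions be the sets of $k$ paths. Let the gain of an action be any known $[0,1]$-valued function of the current weights on its edges. Put $L=\max(1,\ln\binom Nk)$ and $\Lambda=\ln(3+T/(mL))$. If $\rho$ is transcendental or $h\ge2\lceil m\Lambda\rceil+2$, some learner has regret $O(\sqrt{TL}+mL\Lambda)$ against the best fixed action.*

*Proof.* Apply Lemmas 1, 5 and 7 with $\alpha=\zeta J+\sqrt{T/L}$. □

Theorem 4 covers the average cascaded influence of $k$ paths, which is the original objective of [1] up to normalization.

**Corollary 5.** *Let $h=k=1$, and fix $\rho$ and $W\ge W_0(\rho)$. There is a polynomial $Q$ with $R^\times\le Q(|E|)\sqrt T$ for all networks and all $T$ if and only if $\rho$ is transcendental.*

*Proof.* For transcendental $\rho$, use Theorem 4 with $L\le|E|$ and $\Lambda\le2\sqrt T$. For algebraic $\rho$, fix $n\ge\max(C,4/c^2)$ in Theorem 2. For even $K$ and $T\ge n^K$, it gives $R^\times\ge2^K\sqrt T$ on a network with $nK$ edges. □

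## V. Related Work

**Learning Paths.** The model and bound (1) are from [1], which builds on the path-cover algorithm of György et al. [12]. Audibert, Bubeck and Lugosi [3] settle the worst-case rate for unrestricted additive gains. Their lower bound does not respect a decay kernel, and Theorem 3 shows that its analogue fails for transcendental $\rho$.

Planting one good action is the method of Auer et al. [4]. Chen, Han and Wang [10] hide an action in its highest-order interaction to obtain lower bounds for nonlinear rewards under scalar feedback. The product in (7) uses that idea. The additional work here is to hide the signal from a process that remembers its events, while keeping the reference gains unpredictable. Coincidences between sums of powers of an algebraic number are classical in the study of Bernoulli convolutions [11]. The two parts of Lemma 4 adapt the segment construction of [6] and the late-improving arm of [5].

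**Multi-armed Bandit with Extra Feedback.** Seldin et al. [15] obtain the rate $\sqrt{nT/h}$, up to a logarithm, when the learner observes $h$ arms of its choice in the current round. Our $h$ observations all concern the played arm, and all but one arrive late. Delay by itself multiplies the regret [16]. Rakhlin and Sridharan [13] combine bandit feedback with delayed full information to obtain variance-type bounds.

Paying for a second moment by combining two sampled actions appears in Saad and Blanchard [14], for exp-concave losses, and in Bhaskara et al. [7], with hints. Centering the estimate on a sampled action also appears in [14]. Cesa-Bianchi et al. [9] use steering within blocks to pay for a second moment in problems with switching costs. Our duel belongs to this family of ideas. The potentials draw on the hybrid regularizers of [8], [17] and the implicit normalization of [2].

## VI. Conclusions

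For exactly observed decaying counts on integer time stamps, in a sufficiently wide range, (2) is the minimax additive regret on layered networks for $T\ge2n$. When only current weights are shown, the factor $\sqrt{|\mathcal C|}$ in the E-EXP3 bound is necessary for algebraic decay and removable for transcendental decay. For cascaded influence, the same distinction separates exponential from polynomial coefficients of $\sqrt T$.

The transcendental case relies on exact readings, and we claim nothing for it under rounding. The finite-depth upper bounds need no decoding. For additive gains on layered networks, a log of about $n/\ln n$ recent weights per edge gives the same order of regret as the entire history. We leave open an efficient version of Theorem 4, the optimal additive term in that theorem, and the best dependence of the lower bounds on $\rho$ and $W$.

## VII. Appendix

### Proof of Lemma 4

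Consider an auxiliary game with $n$ arms and arbitrary fixed gains $y_t(a)\in[0,1]$, in which playing an arm reveals its whole history.

Any learner for $\mathcal L(n,1)$ yields a learner for this game. It generates the weights of arm $a$ from $y_1(a),y_2(a),\dots$ by Lemma 2, using private randomness, as they become needed. The conditional mean of each simulated gain is $\mu+\kappa(y_t(a)-\frac12)$. Since an expected maximum is at least the maximum of the expectations, the auxiliary minimax regret $R_0$ satisfies $\kappa R_0\le R^+$.

*First term.* Let $s=\lfloor\log_2n\rfloor$. Label $2^s$ arms by bit strings, and take $s$ disjoint time segments of length $\lfloor T/s\rfloor$. At time $t$ in segment $j$, arm $a$ gains $a_j\oplus\xi_t$, where the $\xi_t$ are independent fair bits. All other gains are $\frac12$.

Every learner has expected gain $T/2$. The best arm selects the better bit in each segment. By Khintchine's inequality,

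$$R_0\ge\frac s2\sqrt{\lfloor T/s\rfloor/2}=\Omega(\sqrt{T\ln n}).$$

*Second term.* Take a learner whose worst-case regret is at most the integer $R=\lfloor R_0\rfloor+1$. The first term shows that $R=O(R_0)$. In the base sequence, arm $1$ always gains $\frac12$ and the other arms gain $0$.

Fix an arm $a\ne1$ and an integer $\tau$ with $2R\le\tau\le T/5$. Modify the base sequence so that $a$ gains $1$ after time $\tau$. The probability $p$ of never playing $a$ during $(\tau,5\tau]$ is the same for both sequences.

On the modified sequence, arm $a$ gains $T-\tau$. The learner's expected gain is at most $\tau/2+(T-\tau)-2\tau p$. Hence $2\tau p-\tau/2\le R$, and so $p\le\frac12$.

Apply this to every $a\ne1$ and to $\tau=2R,10R,50R,\dots$. Each such play costs $\frac12$ on the base sequence, so

$$R\ge\frac{n-1}4\Big\lfloor\log_5\frac T{2R}\Big\rfloor.$$

If $R\ge\sqrt{nT}/10$, then $R\ge n\ln(T/n)/10$. Otherwise $T/(2R)>5\sqrt{T/n}$, and the display gives $R\ge\frac n{16}\log_5(T/n)$. □

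### Proof of Lemma 6

*Potential.* Maximizing over probability vectors, define

$$\Phi(X)=\max_q\Big(\langle q,X\rangle-\sum_a\psi(q_a)\Big),\qquad\psi(x)=\alpha x\ln x-4\beta\sqrt x-\zeta\ln x.$$

Set $1/\eta_a=q_a\psi''(q_a)=\alpha+\beta/\sqrt{q_a}+\zeta/q_a$, and write $D_a=\eta_aq_a$.

The maximizer is interior, smooth in $X$, and equal to $\nabla\Phi(X)$. Differentiating its optimality conditions in direction $v$ gives

$$(\ln q_a)'=\eta_a(v_a-\bar v),\qquad\bar v=\frac{\sum_aD_av_a}{\sum_aD_a}. \tag{13}$$

Thus $v^\top\nabla^2\Phi\,v=\sum_aD_a(v_a-\bar v)^2\le\sum_aD_av_a^2$, which is (C1).

*Survey.* Lay out intervals of lengths $q_a$ on $[0,1)$ in decreasing order of length. Draw $U$ uniformly from $[0,1)$, and list the actions at the points $U+j/J\bmod1$ for $j=1,\dots,J$. Let $O$ be the set of listed actions. Then $r_a=\min(1,Jq_a)$ and

$$\eta_a\le\min(1/\alpha,\ q_a/\zeta)\le r_a/(\zeta J). \tag{14}$$

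Since $B\le2J$, condition (C2) follows.

*Stability.* Let $v$ be as in (C3), and first evaluate everything at $X$. We have $|v_a|\le4J/r_a$, so (14) gives $\eta_a|v_a|\le4/\zeta$.

The rate $\eta_a$ increases with $q_a$, so it is nonincreasing along $[0,1)$. The sample points are spaced by $1/J$. Comparing a sum with an integral gives

$$\sum_{a\in O}\eta_a\le\eta_{\max}+J\sum_aD_a.$$

Since $|v_a|\le4J+4/q_a$, it follows that $\sum_aD_a|v_a|\le8J\sum_aD_a+4\eta_{\max}$. Also $\sum_aD_a\ge\eta_{\max}q_{\max}$. By (14),

$$\eta_{\max}\frac{\sum_aD_a|v_a|}{\sum_aD_a}\le\frac{12}\zeta.$$

Now move along $X+sv$ for $0\le s\le1$. As long as every $q_a$ is within a factor $\sqrt2$ of its initial value, so are $\eta_a$ and $r_a$, and $D_a$ is within a factor $2$. During this time, (13) gives

$$|(\ln q_a)'|\le\sqrt2\,(4+48)/\zeta<\ln\sqrt2.$$

By continuity, the factor $\sqrt2$ is never reached. This proves (C3).

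*Bounds.* By symmetry, $\Phi(0)=\alpha\ln n+4\beta\sqrt n-\zeta n\ln n$. For $G\in[0,T]^n$, evaluate the objective at the vector that gives every action mass $1/T$ and gives the remaining mass to a best action. This shows $\Phi(G)\ge\max_aG_a-n-\zeta n\ln T$, which bounds $\Pi$.

Finally, $\eta_a\le1/\alpha$ and $\eta_a\le\sqrt{q_a}/\beta$ give

$$\sum_a\frac{q_a\eta_a}{r_a}\le\sum_a\eta_a\Big(q_a+\frac1J\Big)\le\frac1\alpha+\frac{\sqrt n}{\beta J}.\qquad\square$$

### Proof of Lemma 7

*Potential.* Let $\mathcal A_e$ be the set of actions that probe $e$. We ignore edges for which it is empty. Define the smooth function $\nu(X)>\max_aX_a$ by

$$\sum_au_a^L=1,\qquad u_a=\frac{L\alpha}{\nu-X_a}\in(0,1],$$

and put

$$\Phi(X)=\nu+\frac\alpha{2J}\sum_e\ln\sum_{a\in\mathcal A_e}u_a^L.$$

Let $p$ be the distribution on $\mathcal A$ proportional to $u_a^{L+1}$. Let $\pi_e$ be the distribution on $\mathcal A_e$ proportional to $u_a^L$. Define the measures $\xi_e(a)=\pi_e(a)u_a/(2J)$ and $\xi=\sum_e\xi_e$. Their total masses satisfy $|\xi_e|\le1/(2J)$ and $|\xi|\le\frac12$.

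Since $|\mathcal A|^{1/L}\le3$, the power mean inequality gives

$$\sum_a\frac{p_a}{u_a}=\frac1{\sum_au_a^{L+1}}\le3,\qquad\mathbb E_{\pi_e}u\ge\frac13\max_{a\in\mathcal A_e}u_a. \tag{15}$$

Differentiate in direction $v$, and write $z_a=v_a-\langle p,v\rangle$. The equation defining $\nu$ gives

$$\nu'=\langle p,v\rangle,\qquad(\ln u_a)'=\frac{u_az_a}{L\alpha},\qquad\nu''=\frac{L+1}{L\alpha}\sum_ap_au_az_a^2. \tag{16}$$

Consequently $q=(1-|\xi|)p+\xi$, which is a probability vector, and

$$\Phi''=(1-|\xi|)\nu''+\frac1{2J\alpha}\sum_e\Big(\frac{L+1}L\,\mathbb E_{\pi_e}[u^2z^2]-\big(\mathbb E_{\pi_e}[uz]\big)^2\Big).$$

Hence $0\le\Phi''\le\frac2\alpha\sum_aq_au_az_a^2$, and $\Phi$ is convex.

By Cauchy–Schwarz, (15) and $p\le2q$, we have $\langle p,v\rangle^2\le6\sum_aq_au_av_a^2$. Therefore $\sum_aq_au_az_a^2\le14\sum_aq_au_av_a^2$. Condition (C1) holds with $\eta_a=28u_a/\alpha$.

*Survey.* Take $J$ slots and assign a distinct slot to each edge. Draw a single $U$ uniformly from $[0,1]$. If $U\le J|\xi_e|$, fill the slot of $e$ with a sample from $\xi_e/|\xi_e|$. Fill every other slot with a sample from $p$, and shuffle the slots uniformly. Each position then has law $q$.

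Put $r_a=u_a/6$ and $O=\{a:U\le r_a\}$. By (15), $J|\xi_e|\ge r_a$ whenever $a\in\mathcal A_e$. Every edge of every action in $O$ is therefore probed. Moreover, $\eta_a/r_a=168/\alpha$, which gives both (C2) and the value of $\Xi$.

*Stability.* A vector $v$ as in (C3) satisfies $u_a|v_a|\le24J$ at $X$. Move along the segment. As long as each $u_a$ is within a factor $2$ of its initial value, we have $u_a|v_a|\le48J$. By (15), also $|\langle p,v\rangle|\le144J$. Then (16) gives

$$|(\ln u_a)'|\le192/(L\zeta).$$

By continuity, this holds on the whole segment.

It follows that the logarithmic derivatives of $p_a$ and of each nonzero $\xi_e(a)$ are at most $768/\zeta$ in absolute value. The same bound holds for $1-|\xi|$, because $|\xi|\le\frac12$. Thus $|(\ln q_a)'|\le1536/\zeta<\ln2$. Since $\eta_a$ and $r_a$ are proportional to $u_a$, condition (C3) follows.

*Bound on $\Pi$.* At $X=0$, we have $\nu\le3L\alpha$ and all the logarithms in $\Phi$ are nonpositive. So $\Phi(0)\le3L\alpha$.

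For $G\in[0,T]^{\mathcal A}$, the inequality $\max_au_a\ge\frac13$ gives $\nu\le\max_aG_a+3L\alpha$. Since $\alpha\ge m$, every action has $1/u_a\le3+T/(L\alpha)\le\exp(\Lambda)$. Therefore

$$\Phi(G)\ge\max_aG_a-\frac{\alpha mL\Lambda}{2J}\ge\max_aG_a-\frac{L\alpha}2,$$

and $\Pi\le4L\alpha$. □
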